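# Networked Fusion with Unknown Correlation: The Price of Covariance Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the fusion of $N$ estimates of a vector when the covariance of each error is known but the correlations between errors are not. A fusion rule must report a matrix that bounds its mean square error under every correlation. Covariance intersection (CI) gives the best such bound among linear rules when $N=2$, and optimal fusion for $N\ge3$ has remained open. We treat CI and its split form as network-regularized least squares, and build unfavorable correlations from the disagreement between local models. We show that no linear rule improves on CI by more than a factor $\pi/2$, and we find the exact factor in every dimension. Nonlinear rules can beat all linear rules, but they never improve on CI by more than a factor $3$. Finally, unless $\mathrm P=\mathrm{NP}$, no polynomial-time method guarantees a trace within a constant factor below $\pi/2$ of the optimum. CI therefore has the best worst-case guarantee among efficient methods. Two closed-form examples illustrate the results.

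## 1 Introduction

Estimates produced at different nodes of a network are seldom independent. The nodes face the same disturbances, and they reuse information that has already traveled along other paths. Tracking the resulting correlations is usually too expensive, while ignoring them makes the combined estimate appear more precise than it is.

This paper studies *conservative fusion*, in which the combined estimate comes with an error bound that holds for every possible correlation. The standard method is covariance intersection [2]. Its split form [3] also exploits a known uncorrelated part of each error. For two estimates, these methods are optimal among linear rules [4, 5, 6]. For three estimates, CI can be suboptimal [7]. The general problem has remained open: how much better can the optimal fusion be, and can it be computed?

Our setting resembles that of Hong, Garcia and Eksin [1], who study learning under private noise and a common noise with node-specific loadings. They fit a model at each node, tie the models together with a weighted disagreement penalty, and report the weighted ensemble average. Their subject is the convergence of stochastic gradient updates. We observe that, when disagreement is measured in the metric of the common noise, this construction is split CI. At the best weights, it divides a least favorable signal into a local misfit and a disagreement that is small *at every node at once*. This division lets us design a common noise against any competing rule.

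In Theorem 1, we compare CI with linear rules. Every valid linear bound, multiplied by an explicit constant $\gamma_r<\pi/2$, dominates a CI bound. The worst case in dimension $p$ is exactly $\gamma_p$, which is $\pi^2/8$ in the plane and $4/3$ in space.

In Theorem 2, we drop linearity and unbiasedness. Four nodes in the plane already admit a nonlinear rule that beats every linear one. Even so, CI is within a factor $3$ of every rule, for any number of nodes and in any dimension.

In Theorem 3, we turn to computation. For the trace and for the largest eigenvalue, $\pi/2$ is the exact threshold of polynomial-time approximation unless $\mathrm P=\mathrm{NP}$.

Three lines of earlier work bear on these results. The first is the fusion literature. Ajgl and Straka [7] analyze valid bounds through Minkowski sums of ellipsoids and improve on CI in examples. Forsling et al. [8] pose the best linear fusion as a robust optimization problem and bound its value from both sides. Exact ellipsoid containment problems are known to be NP-hard, which has motivated semidefinite relaxations in fusion [9]. These works do not determine the largest loss of CI or the threshold of approximation.

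The second is the little Grothendieck inequality, known in optimization as Nesterov's $\pi/2$ theorem [10] and applied to sums of ellipsoids in [11]. Without private noise, the upper bound $\pi/2$ for linear rules can be deduced from those results. The constants $\gamma_r$ and the extremal configuration also occur in [12, 13]. Theorem 1 carries this theory over to fusion with free gains and private noise. Theorem 3 starts from the hardness result of Briët, Regev and Saket [16]. It reaches the trace through matrix multiplicative weights [17], using an approximation algorithm as an oracle in the spirit of [18].

The third concerns arbitrary estimators. The usual lower bound in fusion is the intersection of the error ellipsoids [5, 8]. Combined with [14], it shows that CI is within a factor $O(\log N)$ of every rule when there is no private noise. Logarithmic factors also appear in the near-optimality theory of linear estimates for scalar risks [15]. The intersection bound cannot give a constant factor (Corollary 1), so Theorem 2 uses a different argument, based on three indistinguishable scenarios.

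In summary, we represent fusion as a regularized network (Section 2) and find the exact loss of CI against linear rules (Section 3.2). Our main contributions are the dimension-free comparison with all rules (Section 3.3) and the sharp computational threshold (Section 3.4). Section 4 gives examples.

## 2 Data and Fusion Model

### 2.1 Data Model

Node $i\in\{1,\dots,N\}$ holds

$$y_i=X_iw+e_i\in\mathbb R^{m_i},\tag{1}$$

where $w\in\mathbb R^p$ is unknown. We write $y$, $X$, $e$ for the stacked quantities and assume that $X$ has full column rank. The classical problem has $X_i=I$.

Each node knows a private covariance $S_i\succeq0$ and a bound $P_i\succ0$ for the rest of its error. Let $S=\operatorname{diag}(S_1,\dots,S_N)$. A law for $e$ is *admissible* if it has mean zero and

$$\mathbb E[ee^\top]\preceq S+\Omega\quad\text{for some }\Omega\succeq0\text{ with diagonal blocks }\Omega_{ii}\preceq P_i.\tag{2}$$

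An example is the model $e_i=\varepsilon_i+\Lambda_i\xi$ of [1], with independent private noises of covariance $S_i$, a standardized common noise $\xi$, and $\Lambda_i\Lambda_i^\top\preceq P_i$. When $S=0$, nothing is known about the correlations.

A *rule* is a measurable map $\phi$ from data to $\mathbb R^p$. A matrix $B$ is a *valid bound* for $\phi$ if

$$\mathbb E\big[(\phi(y)-w)(\phi(y)-w)^\top\big]\preceq B$$

for every $w$ and every admissible law. A rule is *linear* if $\phi(y)=\sum_iK_iy_i$ with $\sum_iK_iX_i=I$. We compare bounds in the semidefinite order and through the criteria $J\in\{\operatorname{tr},\lambda_{\max},\det^{1/p}\}$.

### 2.2 A Network of Regularized Learners

Fix weights $\alpha_i\ge0$ with $\sum_i\alpha_i=1$, and consider

$$\min_{w,\,a_i,\,d_i}\ \sum_i\big(|a_i|^2+\alpha_i|d_i|^2\big)\quad\text{subject to}\quad y_i-X_iw=S_i^{1/2}a_i+P_i^{1/2}d_i.\tag{3}$$

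Node $i$ keeps the local model $x_i=y_i-S_i^{1/2}a_i$. The term $|a_i|^2$ is its local loss, and $\alpha_i|d_i|^2$ penalizes its disagreement with $X_iw$. The minimum-norm formula gives

$$\min\big\{|a|^2+\alpha_i|d|^2:\ S_i^{1/2}a+P_i^{1/2}d=z\big\}=z^\top G_iz,\qquad G_i=\alpha_i(P_i+\alpha_iS_i)^{-1}.\tag{4}$$

Both sides vanish when $\alpha_i=0$. Put $M_\alpha=\sum_iX_i^\top G_iX_i$. When $M_\alpha$ is invertible, the solution of (3) is

$$\hat w_\alpha=B_\alpha\sum_iX_i^\top G_iy_i,\qquad B_\alpha=M_\alpha^{-1}.\tag{5}$$

This is split CI, and it is ordinary CI when $S=0$. We call both CI.

**Remark 1.** If $X_i=P_i=I$, then $\hat w_\alpha=\sum_i\alpha_ix_i$ and the penalty equals $\frac12\sum_{i,j}\alpha_i\alpha_j|x_i-x_j|^2$. These are the ensemble average and the weighted Laplacian form of [1] on the complete graph. If $S=0$, then (3) minimizes a weighted sum of local generalized least squares losses. The inverse-trace weights suggested in [1] are then those of fast CI [19].

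## 3 Optimality Analysis

### 3.1 Preliminaries

Write $|z|_Q^2=z^\top Qz$. The first two lemmas are standard in substance (see [5–8]), and we prove them in the form we need.

**Lemma 1.** *A matrix $B$ is valid for the linear rule $(K_i)$ if and only if*

$$\sum_i|K_i^\top u|_{S_i}^2+\Big(\sum_i|K_i^\top u|_{P_i}\Big)^2\le u^\top Bu\quad\text{for all }u.\tag{6}$$

*In particular, $B_\alpha$ is valid for $\hat w_\alpha$.*

*Proof:* Let $k$ stack the vectors $k_i=K_i^\top u$. The triangle inequality gives $|k|_\Omega\le\sum_i|k_i|_{P_i}$, so the left side of (6) bounds $\mathbb E(k^\top e)^2$. It is attained by $e_i=\varepsilon_i+\Lambda_i\xi$ with scalar $\xi$ and $\Lambda_i=P_ik_i/|k_i|_{P_i}$, taking $\Lambda_i=0$ if $k_i=0$.

For (5), we have $k_i=G_iX_iB_\alpha u$. By Cauchy–Schwarz, the left side of (6) is at most $\sum_{\alpha_i>0}k_i^\top(S_i+P_i/\alpha_i)k_i=u^\top B_\alpha u$. $\square$

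Let $\mathcal E=\{z:|X_iz|_{P_i^{-1}}\le1\text{ for all }i\}$ be the intersection of the error ellipsoids.

**Lemma 2.** *If $B$ is valid for some rule, then $B\succeq zz^\top$ for every $z\in\mathcal E$. In particular, $B\succ0$.*

*Proof:* The error $e=\xi Xz$ with $\xi\sim\mathcal N(0,1)$ is admissible. Let $w=\tau z$, with $\tau\sim\mathcal N(0,\sigma^2)$ independent of $\xi$. The data depend only on $\tau+\xi$, so every estimate of $u^\top w$ has Bayes risk at least $(u^\top z)^2\sigma^2/(1+\sigma^2)$. Let $\sigma\to\infty$. The last claim holds because $\mathcal E$ contains a neighborhood of zero. $\square$

The next lemma describes the regularized network at its best weights. It drives the proofs of Theorems 1 and 2.

**Lemma 3.** *Let $v=\max_\alpha\lambda_{\min}(M_\alpha)$. Then $v>0$, and there are matrices $F\in\mathbb R^{p\times p}$ and $A_i,D_i\in\mathbb R^{m_i\times p}$ with $\|F\|_F=1$ and*

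$$X_iF=S_i^{1/2}A_i+P_i^{1/2}D_i,\qquad\sum_i\|A_i\|_F^2+\max_i\|D_i\|_F^2=v.\tag{7}$$

*Proof:* Uniform weights give $M_\alpha\succ0$, so $v>0$. By (4), $\operatorname{tr}(M_\alpha Z)$ is continuous and concave in $\alpha$ for each $Z\succeq0$. The minimax theorem yields $Z\succeq0$ with $\operatorname{tr}Z=1$ and $\max_\alpha\operatorname{tr}(M_\alpha Z)=v$. Set $F=Z^{1/2}$. Applying (4) to each column of $X_iF$ gives

$$v=\max_\alpha\min_{(A_i,D_i)}\sum_i\big(\|A_i\|_F^2+\alpha_i\|D_i\|_F^2\big),$$

where the minimum is subject to the linear equations in (7). The objective is linear in $\alpha$ and convex in $(A_i,D_i)$, so the two operations can be exchanged. Maximizing over $\alpha$ gives the second expression in (7). That expression is continuous and coercive, so its minimum is attained. $\square$

### 3.2 Linear Rules

For $\theta$ uniform on the unit sphere of $\mathbb R^r$, define

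$$\gamma_r=\frac1{r(\mathbb E|\theta_1|)^2}=\frac\pi r\left(\frac{\Gamma(\frac{r+1}2)}{\Gamma(\frac r2)}\right)^2.$$

For a standard normal $g\in\mathbb R^r$, we also have $\gamma_r=\frac\pi2(\mathbb E|g|)^2/r$. Hence $1\le\gamma_r<\pi/2$ and $\gamma_r\to\pi/2$.

**Theorem 1.** *(a) Let $r$ be the largest integer with $r\le p$ and $r(r+1)/2\le N$. If $B$ is valid for a linear rule, then there are weights $\alpha$ with*

$$B_\alpha\preceq\gamma_rB.$$

*(b) For every $p$ and $\epsilon>0$, there are an instance with $X_i=I$, $S=0$, and a linear rule with valid bound $B$, such that $J(B_\alpha)\ge(\gamma_p-\epsilon)J(B)$ for all $\alpha$ and all three criteria.*

*Proof:* See Appendix A.3. $\square$

For $N=2$ we have $\gamma_r=1$, which recovers the known optimality of CI and split CI. With at most five nodes, or with any number of nodes in the plane, the loss is at most $\pi^2/8\approx1.23$. With at most nine nodes, or in three dimensions, it is at most $4/3$.

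### 3.3 Arbitrary Rules

The worst common noise in Lemma 1 depends on the direction $u$, and it leaves a trace in the observed disagreement. A nonlinear rule can use that trace.

**Proposition 1.** *There is an instance with $N=4$, $p=2$ and $S=0$ in which a nonlinear rule has a valid bound strictly better, in all three criteria, than every valid bound of a linear rule.*

*Proof:* See Appendix A.4. $\square$

The general problem therefore does not reduce to the linear one. The gain from nonlinearity is nevertheless bounded.

**Theorem 2.** *For all $N$, $p$, $X_i$, $S_i$ and $P_i$, if $B$ is valid for any rule, then there are weights $\alpha$ with*

$$B_\alpha\preceq3B.$$

*Proof:* See Appendix A.5. $\square$

A consequence is that the intersection $\mathcal E$, from which CI takes its name, is not an attainable benchmark.

**Corollary 1.** *For every $p$ and $\epsilon>0$, there is an instance with $X_i=I$ and $S=0$ in which $zz^\top\preceq(1+\epsilon)I$ for all $z\in\mathcal E$, while every valid bound of every rule satisfies*

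$$\det(B)^{1/p}\ge\frac p{3(1+\epsilon)}.$$

*Proof:* Take the instance built in Appendix A.3. Each $z\in\mathcal E$ satisfies $|h_i^\top z|\le1$ for all $i$. The directions $h_i$ almost surely become dense in the sphere as their number grows, which gives the first claim. The second follows from Theorem 2 and (10). $\square$

**Remark 2.** Theorem 2 concerns the second-moment model (2), and its proof uses non-Gaussian errors. Requiring exact covariances in (2) would not change it. Given an admissible law, enlarge the diagonal blocks of $\Omega$ to $P_i$ and put $\Delta=S+\Omega-\mathbb E[ee^\top]$. With probability $\epsilon$, replace $e$ by a centered Gaussian vector of covariance $\mathbb E[ee^\top]+\Delta/\epsilon$. The mixture has covariance exactly $S+\Omega$. If $B$ bounds the error under the mixture, then $B/(1-\epsilon)$ bounds it under the original law.

### 3.4 Comparison with Other Efficient Methods

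Let $\mathrm{OPT}_J$ be the infimum of $J(B)$ over valid bounds of linear rules. A *$\rho$-approximate fusion method* takes a rational instance and returns a rational matrix $B$ that is valid for some rule and satisfies $J(B)\le\rho\,\mathrm{OPT}_J$. The rule may be nonlinear, and the method need not describe it.

**Theorem 3.** *Let $J$ be the trace or the largest eigenvalue.*

*(a) For every $\rho>\pi/2$, CI with optimized weights is a polynomial-time $\rho$-approximate fusion method.*

*(b) If a polynomial-time $\rho$-approximate fusion method exists for some $\rho<\pi/2$, even just for instances with $X_i=I$ and $S=0$, then $\mathrm P=\mathrm{NP}$.*

*Proof:* See Appendix A.6. $\square$

Richer families of bounds can improve on CI in particular instances. By part (b), no family that can be optimized in polynomial time improves its worst-case constant, unless $\mathrm P=\mathrm{NP}$. In the hard instances, both $p$ and $N$ grow.

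## 4 Numerical Illustrations

The values below are evaluations of closed formulas. In both examples, node $i$ observes the scalar $h_i^\top w+e_i$, with $|h_i|=1$, $P_i=1$ and $S=0$. Then $\operatorname{tr}M_\alpha=1$, so no CI bound is better than $pI$ in any of the three criteria.

### 4.1 Effect of the Number of Nodes

Place the $h_i$ in the plane at angles $\pi i/N$. Uniform weights give the CI bound $2I$, with gains $K_i=2h_i/N$. Since $\max_{|u|=1}\sum_i|h_i^\top u|=1/\sin\frac\pi{2N}$, Lemma 1 shows that the same gains have the valid bound $b_NI$, where $b_N=4/(N\sin\frac\pi{2N})^2$.

| $N$ | 2 | 3 | 4 | 6 | $\infty$ |
|---|---|---|---|---|---|
| $b_N$ | 2 | 1.778 | 1.707 | 1.659 | 1.621 |
| $2/b_N$ | 1 | 1.125 | 1.172 | 1.206 | 1.234 |

The ratio tends to $\gamma_2$. Three nodes already produce more than half of the largest possible excess.

### 4.2 Effect of the Dimension

Now let the directions fill the sphere of $\mathbb R^p$ uniformly. The table gives limiting values of $\operatorname{tr}(B)/p$.

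| $p$ | Lower bound, Lemma 2 | Lower bound, Theorem 2 | Best linear rule | CI |
|---|---|---|---|---|
| 3 | 1 | 1 | 2.25 | 3 |
| 6 | 1 | 2 | 4.15 | 6 |
| 100 | 1 | 33.3 | 64.0 | 100 |

For $p=100$, the intersection bound leaves room for a hundredfold improvement over CI. Theorem 2 limits the improvement to threefold.

## 5 Conclusions

We have studied conservative fusion for any number of estimates by viewing CI as a regularized network. Its worst loss against linear rules is exactly $\gamma_p$ in dimension $p$, and its loss against all rules is at most $3$. For the trace and the largest eigenvalue, no efficient method has a better constant guarantee unless $\mathrm P=\mathrm{NP}$.

Three questions are not settled here. We locate the best constant in Theorem 2 only between $\pi/2$ and $3$. We do not know whether a constant bound holds against nonlinear rules when the errors are known to be jointly Gaussian. Our hardness proof does not cover the determinant.

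## Appendix

### A.1 Notation

| Symbol | Meaning |
|---|---|
| $N$, $p$ | number of nodes, dimension of $w$ |
| $S_i$, $P_i$ | private covariance, bound on the correlated part |
| $\alpha$, $M_\alpha$, $B_\alpha$ | weights, information matrix, CI bound |
| $\mathcal E$ | intersection of the error ellipsoids |
| $v$, $F$, $A_i$, $D_i$ | value, signal, misfits and disagreements in Lemma 3 |
| $\lVert\cdot\rVert_F$ | Frobenius norm |

### A.2 Technical Preliminaries

We use the following published results.

**(T1) Minimax [22].** Let $f$ be continuous on a product of two convex sets, the first of them compact. If $f$ is concave in its first argument and convex in its second, then $\max\inf f=\inf\max f$.

**(T2) Rank reduction [20, 21].** If $\min\{\operatorname{tr}(CZ):Z\succeq0,\ \operatorname{tr}(Q_iZ)=b_i,\ 1\le i\le N\}$ is attained, then it is attained at a matrix whose rank $k$ satisfies $k(k+1)/2\le N$.

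**(T3) Hardness [16].** For every fixed $\rho<\pi/2$, it is NP-hard to approximate the value $\max_{s\in\{\pm1\}^n}s^\top Cs$ within a factor $\rho$, given a rational matrix $C\succeq0$.

**(T4) Golden–Thompson inequality.** For symmetric matrices $Y$ and $Y'$, $\operatorname{tr}e^{Y+Y'}\le\operatorname{tr}(e^Ye^{Y'})$.

*Normalization.* In Theorems 1(a) and 2, we have $B\succ0$ by Lemma 2. Replace $w$, $\phi$ and $X_i$ by $B^{-1/2}w$, $B^{-1/2}\phi$ and $X_iB^{1/2}$. This turns $B$ into $I$ and $M_\alpha$ into $B^{1/2}M_\alpha B^{1/2}$. It therefore suffices to take $B=I$ and to prove $v\ge1/\gamma_r$ and $v\ge1/3$, respectively.

### A.3 Proof of Theorem 1

*Part (a).* Let $g=\sqrt r\,\theta$, so that $\mathbb E[gg^\top]=I_r$. Every matrix $H$ with $r$ columns satisfies

$$\|H\|_F\le\sqrt{\gamma_r}\;\mathbb E|Hg|.\tag{8}$$

To see this, assume $\|H\|_F=1$ and rotate so that $H^\top H=\operatorname{diag}(\lambda_k)$. Then $\sum_k\lambda_k=1$, and concavity of the square root gives $|Hg|\ge\sum_k\lambda_k|g_k|$. Finally, $\mathbb E|g_k|=\gamma_r^{-1/2}$.

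Put $Q_i=K_iP_iK_i^\top$ and $C=I-\sum_iK_iS_iK_i^\top$. Lemma 1 says that $(\sum_i|u|_{Q_i})^2\le u^\top Cu$. For $u\ne0$, some $K_i^\top u$ is nonzero, so $C\succ0$.

Take $F,A_i,D_i$ from Lemma 3. Minimize $\operatorname{tr}(CZ)$ over $Z\succeq0$ subject to $\operatorname{tr}(Q_iZ)=\operatorname{tr}(Q_iFF^\top)$ for all $i$. The minimum is attained because $C\succ0$. By (T2), some minimizer has the form $RR^\top$ with $R\in\mathbb R^{p\times r}$. Define

$$\sigma=\sum_i\|S_i^{1/2}K_i^\top F\|_F^2,\qquad\tau=\sum_i\|P_i^{1/2}K_i^\top F\|_F=\sum_i\|Q_i^{1/2}R\|_F.$$

By (8), Jensen's inequality and the minimality of $RR^\top$,

$$\tau^2\le\gamma_r\,\mathbb E\Big(\sum_i|Rg|_{Q_i}\Big)^2\le\gamma_r\operatorname{tr}(CRR^\top)\le\gamma_r\operatorname{tr}(CFF^\top)=\gamma_r(1-\sigma).\tag{9}$$

Now use $\sum_iK_iX_i=I$, the decomposition (7), and Cauchy–Schwarz:

$$\begin{aligned}
1&=\sum_i\langle K_i^\top F,X_iF\rangle=\sum_i\langle S_i^{1/2}K_i^\top F,A_i\rangle+\sum_i\langle P_i^{1/2}K_i^\top F,D_i\rangle\\
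&\le\sqrt\sigma\Big(\sum_i\|A_i\|_F^2\Big)^{1/2}+\tau\max_i\|D_i\|_F\le\sqrt{(\sigma+\tau^2)\,v}.
\end{aligned}$$

By (9) and $\gamma_r\ge1$, we have $\sigma+\tau^2\le\gamma_r$. Hence $v\ge1/\gamma_r$.

*Part (b).* Let $h_1,\dots,h_N$, with $N=kp$, list the vectors of $k$ independent uniformly random orthonormal bases. The functions $u\mapsto k^{-1}\sum_i|h_i^\top u|$ are $\sqrt p$-Lipschitz. By the law of large numbers on a countable dense set, they almost surely converge uniformly on the unit sphere to $p\,\mathbb E|\theta_1|=\sqrt{p/\gamma_p}$. Fix a realization and a large $k$ for which their square is at most $(1+\epsilon)p/\gamma_p$ on the sphere.

Set $X_i=I$, $S=0$, and

$$P_i^{-1}=h_ih_i^\top+\frac\epsilon p(I-h_ih_i^\top),\qquad K_i=\frac1kh_ih_i^\top.$$

Then $\sum_iK_i=I$ and $|K_i^\top u|_{P_i}=|h_i^\top u|/k$. By Lemma 1, $B=(1+\epsilon)(p/\gamma_p)I$ is valid. For all weights, $\operatorname{tr}M_\alpha\le1+\epsilon$. The arithmetic–geometric mean inequality gives

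$$\lambda_{\max}(B_\alpha)\ge\frac{\operatorname{tr}B_\alpha}p\ge\det(B_\alpha)^{1/p}\ge\frac p{1+\epsilon}.\tag{10}$$

Thus $J(B_\alpha)\ge\gamma_p(1+\epsilon)^{-2}J(B)$. Since $\epsilon$ is arbitrary, the claim follows. $\square$

### A.4 Proof of Proposition 1

Identify $\mathbb R^2$ with $\mathbb C$, and let $\omega=\exp(\mathrm i\pi/4)$. Node $k\in\{0,1,2,3\}$ observes $y_k=h_k^\top w+e_k$, where $h_k=\omega^k$ and $P_k=1$. Define

$$a(y)=\tfrac12\sum_ky_k\omega^k,\qquad d(y)=\sum_ky_k\omega^{3k}.$$

Then $a(y)=w+a(e)$ and $d(y)=d(e)$, and the pair $(a,d)$ determines $y$.

Let $s^0=(1,1,1,1)$. Obtain $s^1,\dots,s^7$ by iterating $(s_0,s_1,s_2,s_3)\mapsto(-s_3,s_0,s_1,s_2)$. Then

$$a(s^m)=\frac{\omega^m}{1-\omega},\qquad d(s^m)=\frac{2\omega^{3m}}{1-\omega^3}.$$

Write $\beta=|a(s^m)|^2=1+1/\sqrt2$.

*Linear rules.* Every linear rule has the form $a+\ell(d)$ with $\ell$ real-linear. The errors $\pm s^m$, with a fair sign, are admissible. A valid $B$ therefore satisfies $z_m^\top B^{-1}z_m\le1$ for $z_m=a(s^m)+\ell(d(s^m))$. Average over $m$. The cross terms vanish because $1\pm3\not\equiv0\pmod8$, so $\frac\beta2\operatorname{tr}B^{-1}\le1$. Hence $\det(B)^{1/2}\ge\beta$, and $J(B)\ge J(\beta I)$ for all three criteria.

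*A nonlinear rule.* For a unit vector $u$, put $t_k=|h_k^\top u|/2$ and $t=\sum_kt_k$. The function $t$ is the support function of the octagon with vertices $a(s^m)$. Thus $t^2\le\beta$, with equality only at $u_m=a(s^m)/\sqrt\beta$. At $u_m$, the numbers $h_k^\top u_m$ are nonzero and have signs $s^m$. The quadratic form

$$q_u(e)=\sum_k\Big(t\,t_k+\frac{\beta-t^2}4\Big)e_k^2$$

is therefore positive definite for every $u$. Its coefficients sum to $\beta$, so $\mathbb E\,q_u(e)\le\beta$ under every admissible law.

On the compact set $\{(u,e):|u|=1,\ q_u(e)=1\}$, Cauchy–Schwarz gives $u^\top a(e)\le1$. Equality requires that $u=u_m$ for some $m$ and that $e$ be a positive multiple of $s^m$.

The eight points $d(s^m)$ lie on distinct rays. We can thus choose a continuous, positively homogeneous map $\psi:\mathbb R^2\to\mathbb R^2$ with $\psi(d(s^m))=u_m$. Then $u^\top\psi(d(e))>0$ wherever equality holds. By compactness, there are $\epsilon>0$ and $c\in(0,1)$ such that

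$$u^\top\big(a(e)-\epsilon\psi(d(e))\big)\le c\sqrt{q_u(e)}$$

on this set, and by homogeneity for all $e$. Since $q_{-u}=q_u$, the same bound holds in absolute value. The rule $a(y)-\epsilon\psi(d(y))$ therefore has the valid bound $c^2\beta I$. $\square$

### A.5 Proof of Theorem 2

We construct three scenarios that produce the same data. Each has its own test direction, and the three directions sum to zero. No estimate can then be accurate in all three.

**Lemma 4.** *For any three points $x_1,x_2,x_3$ of a Euclidean space, there is a point $c$, depending measurably on them, such that*

$$\Big|c-\frac{x_k+x_l}2\Big|\le\frac{|x_k-x_l|}2\quad\text{for all }k\ne l.$$

*Proof:* The inequality is equivalent to $\langle c-x_k,c-x_l\rangle\le0$. If all three points coincide, take $c=x_1$. Otherwise, let $x_2x_3$ be a longest side, with ties broken in a fixed order. Let $c$ be the projection of $x_1$ onto the line through $x_2$ and $x_3$. For $l=2,3$, we have $\langle c-x_1,c-x_l\rangle=0$ and $|c-x_l|\le|x_1-x_l|\le|x_2-x_3|$. So $c$ lies between $x_2$ and $x_3$, which gives the remaining inequality. $\square$

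Let $I$ be valid for $\phi$, and take $v,F,A_i,D_i$ from Lemma 3. Let $D_0$ stack the matrices $A_i$, and put $t=\|D_0\|_F^2/v$. By (7), $t\in[0,1]$ and $\|D_i\|_F^2\le(1-t)v$ for $i\ge1$.

*Step 1: the scenarios.* Let $g_1,g_2,g_3$ be independent standard normal vectors in $\mathbb R^p$, and let $\xi$ be an independent fair sign. For each cyclic ordering $(j,k,l)$ of $(1,2,3)$, set

$$\mu_j=\frac{g_k+g_l}2,\qquad\delta_j=\frac{g_k-g_l}2,\qquad u_j=2F(\mu_j-g_j).$$

The vector $\delta_j$ has covariance $I/2$ and is independent of $(\mu_j,g_j)$. Since $\|F\|_F=1$,

$$u_1+u_2+u_3=0,\qquad\mathbb E|u_j|^2=6,\qquad\mathbb E[u_j^\top F\mu_j]=1.\tag{11}$$

For each $i=0,\dots,N$, apply Lemma 4 to $D_ig_1,D_ig_2,D_ig_3$. This gives a point $c_i$ with

$$|c_i-D_i\mu_j|\le|D_i\delta_j|\quad\text{for }j=1,2,3.\tag{12}$$

Let $\kappa=\sqrt{2/v}$, and define

$$b=S^{1/2}c_0+\big(P_i^{1/2}c_i\big)_{i=1}^N,\qquad e^{(j)}=\kappa\xi\,(b-XF\mu_j).$$

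Thus $e^{(j)}$ is a scalar common noise with random loadings.

*Step 2: admissibility.* Fix $j$, and let $\mathbb E_j$ denote expectation given $(\mu_j,g_j)$. The sign $\xi$ gives $\mathbb E_je^{(j)}=0$. By (7), $e^{(j)}=e'+e''$, where

$$e'=\kappa\xi S^{1/2}(c_0-D_0\mu_j),\qquad e_i''=\kappa\xi P_i^{1/2}(c_i-D_i\mu_j).$$

By (12), $\kappa^2\,\mathbb E_j|c_i-D_i\mu_j|^2\le\|D_i\|_F^2/v$. Since $xx^\top\preceq|x|^2I$ for every vector $x$,

$$\mathbb E_j[e'e'^\top]\preceq tS,\qquad\mathbb E_j[e_i''e_i''^\top]\preceq(1-t)P_i.$$

For $0<t<1$, we have $(e'+e'')(e'+e'')^\top\preceq e'e'^\top/t+e''e''^\top/(1-t)$. So (2) holds with $\Omega=\mathbb E_j[e''e''^\top]/(1-t)$. If $t=0$ then $e'=0$, and if $t=1$ then $e''=0$, so (2) holds in these cases as well.

The conditional law of $e^{(j)}$ is therefore admissible, and the conditioning fixes $u_j$. For each deterministic $w$, validity gives $\mathbb E_j[(u_j^\top(\phi(Xw+e^{(j)})-w))^2]\le|u_j|^2$. By (11),

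$$\mathbb E\big|u_j^\top\big(\phi(Xw+e^{(j)})-w\big)\big|\le\sqrt6.\tag{13}$$

*Step 3: comparison of the scenarios.* If $w=z+\kappa\xi F\mu_j$, the data in scenario $j$ equal $Xz+\kappa\xi b$, which does not depend on $j$. Since $\sum_ju_j=0$, the triangle inequality gives, for every $z$,

$$\sum_j\big|u_j^\top\big(\phi(Xz+\kappa\xi b)-z-\kappa\xi F\mu_j\big)\big|\ge\kappa\Big|\sum_ju_j^\top F\mu_j\Big|.\tag{14}$$

To combine (13) and (14), we use the usual device of a nearly flat prior. Average (13) over $w$ uniform in the ball of radius $R$, and sum over $j$. By Tonelli's theorem, we may fix $(g_1,g_2,g_3,\xi)$ and substitute $w=z+\kappa\xi F\mu_j$ in the $j$th integral. All three domains of integration contain the ball $|z|\le R-\kappa\max_j|F\mu_j|$. Restricting to this ball and applying (14),

$$3\sqrt6\ \ge\ \kappa\,\mathbb E\bigg[\Big|\sum_ju_j^\top F\mu_j\Big|\Big(1-\frac{\kappa\max_j|F\mu_j|}R\Big)_+^p\bigg].$$

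Let $R\to\infty$. Monotone convergence and (11) give $3\sqrt6\ge3\kappa$. Hence $2/v\le6$, that is, $v\ge1/3$. $\square$

### A.6 Proof of Theorem 3

*Part (a).* By Theorem 1, $\inf_\alpha J(B_\alpha)\le\frac\pi2\mathrm{OPT}_J$. By (4), $M_\alpha$ is concave in the semidefinite order, so $J(B_\alpha)$ is convex in $\alpha$. Let $\bar\alpha$ denote the uniform weights. Then

$$M_{(1-\epsilon)\alpha+\epsilon\bar\alpha}\succeq(1-\epsilon)M_\alpha+\epsilon M_{\bar\alpha},\qquad M_\alpha\preceq NM_{\bar\alpha}.$$

Restricting to $\alpha_i\ge\epsilon/N$ therefore costs at most a factor $1/(1-\epsilon)$. On this set, the objective varies by at most a factor $N/\epsilon$. The ellipsoid method minimizes it to relative accuracy $\epsilon$ in polynomial time.

*Part (b).* Suppose such a method exists. We use it to approximate $q=\max_{s\in\{\pm1\}^n}s^\top Cs$ for a rational $C\succeq0$. We may assume $n\ge2$ and $\operatorname{tr}C=1$, so that $1\le q\le n$.

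Fix a small rational $\eta\in(0,1/10]$. By rounding $(C+\frac\eta{2n}I)^{1/2}$, compute an invertible rational $L$ with $C\preceq L^\top L\preceq C+\frac\eta nI$. Then $\bar q=\max_s|Ls|^2$ satisfies $q\le\bar q\le(1+\eta)q$. Define

$$\mathcal H=\{H:\ H\succeq Lss^\top L^\top\text{ for all }s\in\{\pm1\}^n\}.$$

This set is convex, and $\lambda_{\max}(H)\ge\bar q$ for all $H\in\mathcal H$.

*Step 1: the instances.* Given an invertible rational $U$, set $T=UL$. Let $\Pi_i$ be the projection onto coordinate $i$. Consider the instance with $N=p=n$, $X_i=I$, $S=0$, and

$$P_i=T\Big(\Pi_i+\frac n\eta(I-\Pi_i)\Big)T^\top.$$

The gains $K_i=T\Pi_iT^{-1}$ sum to $I$, and

$$\Big(\sum_i|K_i^\top u|_{P_i}\Big)^2=\|T^\top u\|_1^2=\max_s(u^\top ULs)^2\le\bar q\,|U^\top u|^2.$$

By Lemma 1, $\bar q\,UU^\top$ is valid for a linear rule. The method therefore returns a matrix $B$ with $J(B)\le\rho\bar q\,J(UU^\top)$.

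On the other hand, $|Ts|^2_{P_i^{-1}}\le1+\eta$ for all $s$ and $i$. Lemma 2 then gives

$$H(U):=(1+\eta)\,U^{-1}BU^{-\top}\in\mathcal H.$$

If $J=\lambda_{\max}$, take $U=I$. Then $q\le\lambda_{\max}(H(I))\le(1+\eta)^2\rho q$, and for small $\eta$, (T3) gives $\mathrm P=\mathrm{NP}$. If $J=\operatorname{tr}$, we have instead

$$\operatorname{tr}\big(U^\top U\,H(U)\big)\le(1+\eta)\rho\bar q\,\operatorname{tr}(U^\top U).\tag{15}$$

*Step 2: from the trace to the largest eigenvalue.* Put

$$\rho_1=(1+\eta)(1+2\eta)\rho\le3,\qquad h=6n^2/\eta,\qquad m=\lceil h\ln n/\eta^2\rceil.$$

For $t=1,\dots,m$, let

$$Y_t=\exp\Big(\frac\eta h\sum_{k<t}H_k\Big),\qquad W_t=\frac{Y_t}{\operatorname{tr}Y_t}.$$

Compute a rational $U_t$ with

$$W_t+\frac\eta nI\preceq U_t^\top U_t\preceq W_t+\frac{2\eta}nI,$$

and set $H_t=H(U_t)$. By (15),

$$\operatorname{tr}(W_tH_t)+\frac\eta n\operatorname{tr}H_t\le\rho_1\bar q.\tag{16}$$

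Since $\bar q\le2n$, it follows that $0\preceq H_t\preceq hI$.

This procedure runs in polynomial time. The exponents have norm at most $\eta m$, so $W_t$ can be approximated to any inverse-polynomial accuracy. The matrix $U_t$ is obtained by rounding $(W_t+\frac{3\eta}{2n}I)^{1/2}$ to $O(\log(n/\eta))$ bits per entry. In particular, the size of the instances does not grow with $t$.

For $0\le x\le\eta$, we have $e^x\le1+(1+\eta)x$. Together with (T4) and (16), this gives

$$\operatorname{tr}Y_{t+1}\le\operatorname{tr}Y_t\cdot\exp\Big(\frac{(1+\eta)\eta}h\,\rho_1\bar q\Big).$$

Let $\bar H=\frac1m\sum_tH_t$, which lies in $\mathcal H$. We have $\operatorname{tr}Y_1=n$ and $\operatorname{tr}Y_{m+1}\ge\exp(\eta m\lambda_{\max}(\bar H)/h)$. Taking logarithms,

$$q\le\lambda_{\max}(\bar H)\le(1+\eta)\rho_1\bar q+\eta\le\big((1+\eta)^2\rho_1+\eta\big)q.$$

The last factor tends to $\rho<\pi/2$ as $\eta\to0$. For a small fixed $\eta$, evaluating $\lambda_{\max}(\bar H)$ to relative accuracy $\eta$ thus approximates $q$ within a constant factor below $\pi/2$. By (T3), $\mathrm P=\mathrm{NP}$. $\square$
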